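# Expander-based Compressive Sensing in Every Basis at the Gaussian Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study the following universality problem in expander-based compressive sensing (e-CS). Let $\Phi\in\mathbb R^{M\times N}$ be the adjacency matrix of a random bipartite graph of left degree $O(\log N)$. Let $f$ be a convex regularizer that is unknown at measurement time, such as the $\ell_1$-norm in an arbitrary basis or the nuclear norm. How large must $M$ be to recover a signal $x^*$ from $\Phi x^*$? With dense Gaussian measurements, convex recovery needs $M\approx w^2$, where $w$ is the Gaussian width of the descent cone of $f$ at $x^*$. We prove that $M=(1+\varepsilon)w^2+O_\varepsilon(\log N)$ expander measurements of degree $O_\varepsilon(\log N)$ suffice with high probability, for every fixed $f$ and $x^*$. The leading constant and the order of the degree are both optimal in general. Minimizing $f$ subject to the measurements cannot achieve this, since it may need degree $\Omega(\sqrt k)$ for $k$-sparse signals. Our decoder instead alternates a combinatorial estimate with a constant number of steps of a zero-sum game. It converges linearly, down to error $2^{-N}$, and is stable in the $\ell_2$-norm. Each step costs $O_\varepsilon(N\log N)$ operations and one call to a denoiser for $f$.

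## I. INTRODUCTION

Gaussian measurements are the benchmark in compressive sensing for two reasons. They are *universal*: the structure of the signal need not be known when it is measured. Their cost is also known exactly. Minimizing a convex function $f$ subject to $M$ Gaussian measurements recovers $x^*$ when $M$ is slightly above the squared width $w^2$ of the descent cone, and fails when $M$ is slightly below it [2], [3]. For the $\ell_1$-norm this is the Donoho–Tanner phase transition [4].

Expander-based compressive sensing (e-CS) uses a binary matrix with $O(\log N)$ ones per column [5], [6]. Such a matrix is cheap to store, apply and update. However, its guarantees rest on an $\ell_1$ isometry that holds for vectors sparse in the canonical basis. One can handle another basis $\Psi$ by measuring with $\Phi\Psi^\top$, but this matrix is usually dense, and $\Psi$ must be known in advance. Working in the canonical basis, Jafarpour, Cevher and Schapire [1] cast decoding as a zero-sum game. Their GAME algorithm aims at the accuracy of convex optimization at a lower cost.

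Earlier results beyond the canonical basis lose sparsity, generality or sharpness. The $\ell_2$ restricted isometry property with $O(k\log(N/k))$ rows forces essentially dense columns [7]. Bourgain, Dirksen and Nelson [8] embed general sets with sparse matrices, but they lose logarithmic factors in $M$, and their column sparsity depends on the coherence of the set. Oymak and Tropp [9] obtain the Gaussian threshold up to an additive $o(N)$, for matrices with a constant fraction of nonzero entries. Recent work on very sparse embeddings concerns a single subspace [10]. Fast transforms are universal up to logarithmic factors, but they are dense [11]. Finally, CountSketch [12] estimates coefficients in any fixed basis, so a greedy decoder can use a fresh sketch in each iteration. This multiplies both $M$ and the degree by the number of iterations.

In this paper we show that the standard random expander, with no signs or weights, is universal and attains the Gaussian threshold (Theorem V.1). There is no incoherence assumption, and $M/N$ may tend to zero at any rate. As in the Gaussian phase transition, the signal is fixed before the matrix is drawn. For a basis with a fast transform, the decoding time is nearly linear in $N$.

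The proof has three parts. First, we bound the value of a game like that of [1]. On *incompressible* vectors, whose energy is not concentrated on few coordinates, the expander satisfies Gordon's Gaussian lower bound with the sharp constant (Section III). This step adapts the multiscale covering of De, Nadimpalli, O'Donnell and Servedio [13], and the interpolation between sparse and Gaussian models used for spin glasses, as in [14].

Second, a small fraction of the rows is used to locate the large coordinates of the current error, so that the remaining error is incompressible (Section IV). The same rows must serve in every round, although the error comes to depend on them. Cohen *et al.* [15] showed that the usual CountSketch median fails under such adaptivity, and gave a robust estimator with polylogarithmic overhead. We give an estimator that answers $R$ adaptive rounds with only $O(R+\log N)$ hash functions. Its analysis is a weighted form of sample compression [16].

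Third, a variant of GAME combines these two facts to halve the error in a constant number of steps (Section V).

## II. PRELIMINARIES

We write $[N]=\{1,\dots,N\}$ and assume $N\ge2$. The unit $\ell_p$-ball is $\mathbb B_p$, the Euclidean unit sphere is $\mathbb S$, and $e_i$ is the $i$-th canonical vector. The vector $\mathcal H_k(u)$ keeps the $k$ entries of $u$ of largest magnitude and sets the others to zero. The letter $g$ denotes a standard Gaussian scalar or vector. Running times count real arithmetic operations and random samples.

**Definition II.1** (Measurement matrix). *Let $M=dB$, and index the rows by $[d]\times[B]$. The rows $(\ell,\cdot)$ form block $\ell$. Draw independent uniform hash values $h_\ell(i)\in[B]$ for $\ell\in[d]$ and $i\in[N]$. Column $i$ of $A$ has a one in each row $(\ell,h_\ell(i))$ and zeros elsewhere. We set $\Phi\doteq A/\sqrt d$.*

This is the usual random construction of a lossless expander, scaled to have unit columns in $\ell_2$. We let $\Pi$ be the orthogonal projection that subtracts from each block its mean.

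The Gaussian width of a bounded set $\mathcal T$ is $w(\mathcal T)\doteq\mathbb E\sup_{u\in\mathcal T}g^\top u$, with $w(\emptyset)=0$. For a closed convex function $f$ that is finite at $x^*$, define
$$\mathcal D\doteq\{\lambda(z-x^*):\lambda\ge0,\ f(z)\le f(x^*)\},\qquad w(f,x^*)\doteq w(\mathcal D\cap\mathbb S).$$
The descent cone $\mathcal D$ is convex. A *denoiser* for $f$ returns a minimizer of $f$ over a given Euclidean ball.

We use Gaussian concentration, the Bernstein and Berry–Esseen inequalities, the contraction principle, and the following results.

**(F1) Majorizing measures** [18]. There is an absolute constant $C_0$ such that every bounded nonempty $\mathcal T\subset\mathbb R^N$ has subsets $\mathcal T_n$ with $|\mathcal T_n|\le2^{2^n}$ and $\sum_{n\ge0}2^{n/2}\operatorname{dist}(u,\mathcal T_n)\le C_0w(\mathcal T)$ for all $u\in\mathcal T$.

**(F2) Gordon's comparison** [19]. Let $(Y_{jp})$ and $(Z_{jp})$ be finite centered Gaussian arrays with $\mathbb EY_{jp}Y_{j'p'}\ge\mathbb EZ_{jp}Z_{j'p'}$, with equality when $j=j'$. Then, for any constants $c_j$,
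$$\mathbb E\min_j\max_p(Y_{jp}-c_j)\ge\mathbb E\min_j\max_p(Z_{jp}-c_j).$$

**(F3) Concentration** [20, Theorems 6.7 and 6.10]. Let $Z$ be a function of independent variables. Then $\Pr(Z>\mathbb EZ+t)\le e^{-t^2/(2v)}$ in each of the following cases:

- (a) $\sum_i(Z-Z_i)^2\le v$ always, where $Z_i$ is the infimum of $Z$ over the $i$-th variable;
- (b) $Z$ is convex and $\rho$-Lipschitz, each variable lies in an interval of length $b$, and $v=b^2\rho^2$.

## III. THE VALUE OF THE GAME ON INCOMPRESSIBLE VECTORS

In [1], a residual is tested by a second player who picks a vector from a box. We intersect that box with a ball:
$$\mathcal P_L^M\doteq\{P\in\mathbb R^M:\ \|P\|_2\le1,\ \|P\|_\infty\le L/\sqrt M\}.$$
This section bounds the payoff $P^\top\Pi\Phi u$ from above and below. We begin with a comparison that applies when $P$ is fixed.

**Lemma III.1.** *Let $\delta\in(0,1]$, $L\ge1$ and $d\ge C(\delta,L)\log N$. Let $\xi_{i\ell}$, for $i\in[N]$ and $\ell\in[d]$, be independent symmetric variables with $|\xi_{i\ell}|\le L$. Suppose that each $Z_i\doteq d^{-1/2}\sum_\ell\xi_{i\ell}$ has variance at most one. Then every nonempty $\mathcal V\subset\mathbb B_2$ satisfies*
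$$\mathbb E\sup_{v\in\mathcal V}Z^\top v\le(1+3\delta)w(\mathcal V)+1.$$

*Proof:* By Jensen's inequality, adding independent scaled random signs to the $\xi_{i\ell}$ can only increase the left side. After increasing $L$ by one, we may therefore assume that each $Z_i$ has variance one.

Let $\kappa=\delta\sqrt d/L$ and $Z_i'=Z_i\mathbf 1\{|Z_i|\le\kappa\}$. Bernstein's inequality gives $\Pr(|Z_i|>t)\le2e^{-t^2/(2+2\delta)}$ for $t\le\kappa$. We claim that
$$\Pr\big(|Z_i'|>(1+\delta)t+\delta\big)\le\Pr(|g|>t)\qquad\text{for all }t\ge0.$$
The left side is at most $2e^{-(1+\delta)t^2/2}$, which proves the claim for $t\ge t_0(\delta)$. By Berry–Esseen it is also at most $\Pr(|g|>t+\delta)+2L/\sqrt d$, which proves the claim for $t\le t_0(\delta)$ once $d$ is large.

We can thus couple the magnitudes so that $|Z_i'|\le(1+\delta)|g_i|+\delta$. By symmetry, the signs can be taken independent of the magnitudes. The contraction principle then gives
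$$\mathbb E\sup_{v\in\mathcal V}Z'^\top v\le\big(1+\delta+\delta\sqrt{\pi/2}\big)w(\mathcal V).$$
Finally, $\mathbb E\|Z-Z'\|_2^2\le2NL^2d\,e^{-\delta^2d/(4L^2)}\le1$. ∎

The upper bound splits the measurements into a part bounded in $\ell_2$ and a part small in $\ell_1$.

**Lemma III.2.** *For every $\zeta\in(0,1]$ there is $K(\zeta)\ge1$ with the following property. If $d\ge K(\zeta)\log N$, $\mathcal T\subset\mathbb S$ and $w(\mathcal T)\le\sqrt M$, then with probability at least $1-e^{-M/K(\zeta)}$,*
$$\Pi\Phi\mathcal T\subset\mathcal K_\zeta\doteq K(\zeta)\,\mathbb B_2+\zeta\sqrt M\,\mathbb B_1.$$

*Proof:* Fix a small $\lambda>0$ and let $m=\lceil\lambda M\rceil$. Since $M\ge d$ is large, $m\le2\lambda M$. For $p\in\{0,\pm1\}^M$ with $m$ nonzero entries, let
$$S_p\doteq\sup_{u\in\mathcal T}p^\top\Pi\Phi u=\sup_{u\in\mathcal T}\sum_iu_i\,d^{-1/2}\sum_\ell(\Pi p)_{\ell,h_\ell(i)}.$$
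The variables $(\Pi p)_{\ell,h_\ell(i)}$ are independent and centered, and each lies in an interval of length two. Their variance, averaged over $\ell$, is $\|\Pi p\|_2^2/M\le2\lambda$. Symmetrize them, divide by $2\sqrt\lambda$, and apply Lemma III.1 with $\delta=1/3$. This gives $\mathbb ES_p\le6\sqrt{\lambda M}$.

There are at most $e^{\nu M}$ choices of $p$, where $\nu=2\lambda\ln(2e/\lambda)$. Each $S_p$ is convex and 1-Lipschitz in the variables above. By (F3b), with probability at least $1-e^{-\nu M}$, every $S_p$ is at most $(6\sqrt\lambda+4\sqrt\nu)\sqrt M$. Choose $\lambda$ so that this is at most $\zeta\sqrt M$.

For $u\in\mathcal T$, the $m$ largest entries of $\Pi\Phi u$ then have $\ell_1$-norm at most $\zeta\sqrt M$. Each other entry has magnitude at most $\zeta\sqrt M/m$, so together these have $\ell_2$-norm at most $1/\lambda$. ∎

The lower bound has the same leading terms as for a Gaussian matrix.

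**Theorem III.1.** *For every $\varepsilon\in(0,1)$ there are $L,C\ge1$ and $\theta\in(0,1)$ with the following property. Let $d\ge C\log N$ and $B\ge C$. Let $\mathcal T\subset\mathbb S$ satisfy $\|\mathcal H_B(u)\|_2\le\theta$ for all $u\in\mathcal T$. Then with probability at least $1-e^{-M/C}$,*
$$\inf_{u\in\mathcal T}\ \max_{P\in\mathcal P_L^M}P^\top\Pi\Phi u\ \ge\ 1-\frac{w(\mathcal T)}{\sqrt M}-\varepsilon.$$

*Proof:* Write $w=w(\mathcal T)$ and $\delta=\varepsilon/13$. We may assume that $\mathcal T$ is nonempty and $w\le\sqrt M$. All constants below depend only on $\varepsilon$, and $\theta$ is chosen last.

*Step 1: Finitely many test vectors.* Choose an odd nondecreasing function $\psi$ with finite range such that $\mathbb E\psi(g)^2=1$ and $\mathbb Eg\psi(g)>1-\delta$. Let $L=2\max|\psi|$. Form $q\in\mathbb R^B$ by applying $\psi$ to the Gaussian quantiles of orders $(b-\frac12)/B$, for $b\in[B]$, and rescaling so that $\|q\|_2^2=B$. The scaling factor tends to one as $B\to\infty$.

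Let $\mathcal S$ be the set of vectors in $\mathbb R^M$ each of whose blocks is a rearrangement of $q$. Then $|\mathcal S|\le e^{aM}$ for a constant $a\ge1$. For large $B$, every $p\in\mathcal S$ has $\Pi p=p$ and $p/\sqrt M\in\mathcal P_L^M$. Moreover,
$$\mathbb E\max_{p\in\mathcal S}g^\top p\ge(1-\delta)M.\tag{1}$$
Indeed, the maximum matches each sorted block of $g$ with $q$, and the empirical quantile function of a Gaussian sample converges in expected $L^1$ distance.

It now suffices to bound $\inf_u\max_{p\in\mathcal S}X(u,p)$, where
$$X(u,p)\doteq p^\top\Phi u=\sum_iu_i\,d^{-1/2}\sum_\ell p_{\ell,h_\ell(i)}.$$
For fixed $p$, the variables $p_{\ell,h_\ell(i)}$ are independent and symmetric, have variance one, and are bounded by $L$.

*Step 2: Finitely many signals.* Let $\gamma=\delta/(5L)$. Let $n_0$ be the least integer with $2^{n_0}\ge aM$, and let $n_1=n_0+\lceil C_0/\gamma\rceil$. By (F1) and averaging, each $u\in\mathcal T$ has a level $n\in[n_0,n_1)$ with
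$$\operatorname{dist}(u,\mathcal T_n)\le r_n\doteq\gamma\sqrt M\,2^{-n/2}\le1.$$
Let $I$ be the set of pairs $j=(n,u^j)$ with $n_0\le n<n_1$ and $u^j\in\mathcal T_n$. Then $\ln(2|I||\mathcal S|)\le a'M$ for a constant $a'$. Define
$$\mathcal V_j\doteq\{u^j-u:\ u\in\mathcal T,\ \|u^j-u\|_2\le r_n\},\qquad c_j\doteq w(\mathcal V_j)\le w.$$
For an array $z\in\mathbb R^{I\times\mathcal S}$, let $\operatorname{val}(z)\doteq\min_j\max_p(z_{jp}-c_j)$.

By Lemma III.1, $\sup_{v\in\mathcal V_j}X(v,p)$ has mean at most $c_j+4\delta\sqrt M$. By (F3b), it exceeds its mean by $\delta\sqrt M$ with probability at most $e^{-3\cdot2^n}$. There are at most $e^{2\cdot2^n}$ pairs $(j,p)$ at level $n$. Hence, with probability at least $1-2e^{-M}$,
$$\inf_{u\in\mathcal T}\max_{p\in\mathcal S}X(u,p)\ge\operatorname{val}\big(X(u^j,p)\big)-5\delta\sqrt M.\tag{2}$$

*Step 3: The Gaussian game.* Let $\Xi=\max_j(c_j-\sup_{v\in\mathcal V_j}g^\top v)$. For $t\ge2$, Gaussian concentration gives
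$$\Pr(\Xi>t\gamma\sqrt M)\le\sum_n2^{2^n}e^{-t^22^n/2}\le2e^{-t^2/4}.$$
Thus $\mathbb E\Xi\le3\gamma\sqrt M\le\delta\sqrt M$. Since $g^\top u^j-c_j\ge\inf_{u\in\mathcal T}g^\top u-\Xi$ for every $j$,
$$\mathbb E\min_j(g^\top u^j-c_j)\ge-w-\delta\sqrt M.\tag{3}$$

Let $Y(u,p)=p^\top Gu/\sqrt M$, where $G$ is a standard Gaussian matrix. Apply (F2) to the arrays $Y(u^j,p)+g_0$ and $g^\top u^j+g'^\top p/\sqrt M$, with $g_0,g,g'$ independent standard Gaussians. Their covariances differ by $(1-u^{j\top}u^{j'})(1-p^\top p'/M)$, which is nonnegative and vanishes for $j=j'$. With (1) and (3), this gives
$$\mathbb E\operatorname{val}\big(Y(u^j,p)\big)\ge(1-2\delta)\sqrt M-w.\tag{4}$$

Next let $\bar u^j=u^j-\mathcal H_B(u^j)$, so that $\|\bar u^j\|_\infty\le\theta/\sqrt B$. Define the arrays $\bar X=(X(\bar u^j,p))$ and $\bar Y=(Y(\bar u^j,p))$. Replacing $u^j$ by $\bar u^j$ changes $X$ by at most $L\sqrt d\,\|\mathcal H_B(u^j)\|_1\le L\theta\sqrt M$. The largest change in $Y$ has expectation at most $\theta\sqrt{2a'M}$. For small $\theta$, both bounds are at most $\delta\sqrt M$.

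*Step 4: Interpolation.* Let $\beta=a'\sqrt M/\delta$ and
$$F(z)\doteq-\frac1\beta\ln\sum_j\frac{e^{\beta c_j}}{\sum_pe^{\beta z_{jp}}}.$$
Then $|F-\operatorname{val}|\le\delta\sqrt M$. Let $\pi_j(z)$ be the terms of the outer sum, normalized to sum to one. They satisfy $\pi_j(z')\le e^4\pi_j(z)$ whenever $\|z'-z\|_\infty\le2/\beta$.

Derivatives of a log-sum-exp are joint cumulants under its weights. Hence, by the chain rule and Hölder's inequality, if $k\le3$ and every entry in row $j$ of the arrays $U_1,\dots,U_k$ has magnitude at most $m_j$, then
$$|D^kF(z)[U_1,\dots,U_k]|\le16\beta^{k-1}\sum_j\pi_j(z)m_j^k.\tag{5}$$

We have $\bar X=\sum_{i,\ell}U^{i\ell}$, where $U^{i\ell}_{jp}=\bar u^j_i\,p_{\ell,h_\ell(i)}/\sqrt d$. These arrays are independent and centered, and their covariances sum to that of $\bar Y$. Row $j$ of $U^{i\ell}$ is bounded by $m^i_j\doteq L|\bar u^j_i|/\sqrt d$. For small $\theta$,
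$$m^i_j\le\frac{L\theta}{\sqrt M}\le\frac1\beta,\qquad\sum_{i,\ell}(m^i_j)^2\le L^2.\tag{6}$$

For $t\in[0,1]$, let $z=\sum_{i,\ell}\chi_{i\ell}U^{i\ell}+\sqrt{1-t}\,\bar Y$, where the $\chi_{i\ell}$ are independent Bernoulli variables of mean $t$. Let $z^{i\ell}=z-\chi_{i\ell}U^{i\ell}$, and let $V^{i\ell}$ be an independent copy of $U^{i\ell}$. Differentiating the Bernoulli weights and integrating the Gaussian part by parts gives
$$\frac{\mathrm d}{\mathrm dt}\mathbb EF(z)=\sum_{i,\ell}\mathbb E\Big[F(z^{i\ell}+V^{i\ell})-F(z^{i\ell})-\tfrac12D^2F(z)[V^{i\ell},V^{i\ell}]\Big].$$
Expand the first difference around $z^{i\ell}$. The linear term has mean zero. The remainder is $\frac12D^2F(z')[V^{i\ell},V^{i\ell}]$ at a point $z'$ whose row $j$ is within $2m^i_j$ of that of $z$. By (5) and (6),
$$\Big|\frac{\mathrm d}{\mathrm dt}\mathbb EF(z)\Big|\le16e^4\beta^2\,\mathbb E\sum_j\pi_j(z)\sum_{i,\ell}(m^i_j)^3\le16e^4(a'/\delta)^2L^3\theta\sqrt M.$$
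For small $\theta$ it follows that $|\mathbb EF(\bar X)-\mathbb EF(\bar Y)|\le\delta\sqrt M$.

*Step 5: Concentration.* By (5), changing one value $h_\ell(i)$ changes $F(\bar X)$ by at most $32e^4\sum_j\pi_j(\bar X)m^i_j$. By Jensen's inequality and (6), the squares of these bounds sum to at most $(32e^4L)^2$. Applying (F3a) to $-F(\bar X)$ shows that $F(\bar X)\ge\mathbb EF(\bar X)-\delta\sqrt M$, except with probability $e^{-\Omega_\varepsilon(M)}$. Together with (2), Step 3 and Step 4, this yields
$$\inf_u\max_pX(u,p)\ge F(\bar X)-7\delta\sqrt M\ge\mathbb EF(\bar Y)-9\delta\sqrt M\ge(1-13\delta)\sqrt M-w.$$
Dividing by $\sqrt M$ completes the proof. ∎

## IV. EXPANDER-BASED COMPRESSED SENSING IN AN ARBITRARY BASIS

A descent cone may contain compressible vectors, to which Theorem III.1 does not apply. We examine how the two traditional approaches to e-CS deal with them.

**Geometric approach** [5], [1]: Here one minimizes the regularizer subject to the measurements. The following example shows that this can fail far above the Gaussian threshold.

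**Proposition IV.1.** *Let $B\ge2$ and $N\ge k+CMB\log B$, with $C$ an absolute constant. There is an orthonormal basis $\Psi$ in which $e_1$ is $k$-sparse and $\|\Psi^\top e_1\|_1=\sqrt k$, such that with probability at least $1-e^{-M}$ some $z$ has $\Phi z=\Phi e_1$ and $\|\Psi^\top z\|_1\le2d+1$.*

*Proof:* Take $\Psi=\operatorname{diag}(U,I_{N-k})$, where $U$ is orthogonal with constant first row. Let $a_1,\dots,a_N$ be the columns of $A$, and let $a$ be an independent random column. Halfspaces in $\mathbb R^M$ have VC dimension $M+1$. By the $\epsilon$-net theorem [21], with the stated probability every halfspace that contains $a$ with probability at least $1/(2B)$ contains one of $a_{k+1},\dots,a_N$.

Suppose that $|P^\top a_j|\le1$ for all $j>k$. Then $\Pr(|P^\top a|>1)<1/B$. If two entries in one block of $P$ differed by more than two, conditioning on the other blocks of $a$ would give probability at least $1/B$. Hence $|P^\top a_1|\le|P^\top a_N|+2d\le2d+1$. Linear programming duality now gives $z$, supported on $\{k+1,\dots,N\}$. ∎

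Thus $\ell_1$-minimization fails when $k>(2d+1)^2$. Since $e_1$ and $z$ have the same measurements, no decoder can have an $\ell_1/\ell_1$ guarantee in this basis, for all signals at once, with factor below $\sqrt k/(2d+1)$. This is why we fix the signal first.

**Combinatorial approach** [6], [12]: Here each coordinate is estimated from the rows adjacent to it. This does not recover a dense signal, but it finds the large coordinates of an error vector, which is what Theorem III.1 leaves open.

Fix $\varepsilon,\sigma\in(0,1)$ and $0<\zeta\le\varepsilon\sigma/10^4$, and set
$$K=K(\zeta),\qquad s=\Big\lceil\frac{(10^4K)^2}{\varepsilon\sigma^2}\Big\rceil,\qquad J=3\Big\lfloor\frac{\varepsilon d}{6s}\Big\rfloor,\qquad\alpha=\frac{\sigma}{6\sqrt B}.\tag{7}$$
Assume $B\ge2$ and $d\ge6s/\varepsilon$, so that $\varepsilon d/4\le sJ\le\varepsilon d/2$. We reserve $sJ$ *side blocks* and split them into $J$ *bundles* of $s$ blocks. The remaining blocks are the *main blocks*. Let $y=\Phi x+\mu$, with $x$ and $\mu$ fixed.

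---

**Algorithm 1** ESTIMATE

**Inputs:** a point $\bar x$ and a radius $r$. **Output:** an estimate $o$ of $x-\bar x$.

1. Compute $\rho=\sqrt d\,\Pi(y-\Phi\bar x)$.
2. For each $j\in[N]$ and each bundle, compute the *vote* $\frac{B}{(B-1)s}\sum_\ell\rho_{\ell,h_\ell(j)}$, summing over the blocks of the bundle.
3. For each $j$, draw an independent uniform rank from $\{J/3+1,\dots,2J/3\}$. Let $o_j$ be the vote for $j$ of that rank, rounded to the nearest multiple of $4\alpha r$.

---

Call a query $(\bar x,r)$ *admissible* if $\|x-\bar x\|_2\le2r$ and $\Pi(y-\Phi\bar x)\in2r\mathcal K_\zeta$.

**Theorem IV.1.** *Suppose that ESTIMATE is called at most $R$ times. Each query may depend on the earlier answers, on the main blocks, and on randomness independent of $\Phi$ and of the ranks. Then, except with probability*
$$NR\exp\big(2400Rs/\sigma^2-J/5\big),$$
*every answer given before the first inadmissible query satisfies $\|o-(x-\bar x)\|_\infty\le\sigma r/(2\sqrt B)$.*

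*Proof:* For a query, write $u=x-\bar x$. A vote for $j$ is *bad* if it differs from $u_j$ by more than $\alpha r$. An answer $o_j$ is *accurate* if it is the rounding of a number within $\alpha r$ of $u_j$. We record three facts.

- If fewer than $J/3$ votes for $j$ are bad, then $o_j$ is accurate.
- An accurate answer has error at most $3\alpha r=\sigma r/(2\sqrt B)$.
- Each $j$ has at most two accurate answers, and only one if $|u_j|<\alpha r$.

Fix a round $t$ and a coordinate $i$. We bound the probability that the first $t$ queries are admissible, all earlier answers are accurate, and $i$ has at least $J/3$ bad votes in round $t$. A union bound over $t$ and $i$ then proves the theorem.

Condition on the external randomness and on all hash values except the side values of column $i$. These form a uniform vector $\mathbf h\in[B]^{sJ}$. Each query is now determined by the earlier answers. A *subcube of codimension $m$* is a subset of $[B]^{sJ}$ obtained by fixing $m$ coordinates.

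*Step 1: A fixed query.* The vector $\rho'\doteq\Pi\big(A(u-u_ie_i)+\sqrt d\,\mu\big)$ does not depend on $\mathbf h$, and
$$\rho_{\ell,b}=\rho'_{\ell,b}+u_i\big(\mathbf 1\{b=h_\ell(i)\}-1/B\big).\tag{8}$$
The error of a vote for $i$ is therefore $\frac{B}{(B-1)s}\sum_\ell\rho'_{\ell,h_\ell(i)}$.

Suppose that the query is admissible for at least one value of $\mathbf h$. Then $\rho'=a+c$, where $a$ and $c$ have mean zero in each block and
$$\|a\|_2\le4K\sqrt d\,r,\qquad\|c\|_1\le4\zeta d\sqrt B\,r.$$
To see this, take the decomposition of $\rho$ given by admissibility, absorb $-u_i\Pi Ae_i$ into its $\ell_2$ part, and apply $\Pi$ to both parts.

Bound the contribution of $a$ to each vote by its standard deviation, and that of $c$ by its mean absolute value. By Cauchy–Schwarz and $d\le4sJ/\varepsilon$, the expected absolute errors of the $J$ votes sum to at most
$$\frac2s\Big(\frac{\sqrt J\,\|a\|_2}{\sqrt B}+\frac{\|c\|_1}{B}\Big)\le\frac{Jr}{\sqrt B}\Big(\frac{16K}{\sqrt{\varepsilon s}}+\frac{32\zeta}\varepsilon\Big)\le\frac{\alpha rJ}{20}.$$
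So the expected number of bad votes is at most $J/20$. The votes are independent, and conditioning on a subcube $\mathcal C$ of codimension $m$ affects at most $m$ of them. The exponential Markov inequality gives
$$\Pr(\text{at least }J/3\text{ bad votes}\mid\mathbf h\in\mathcal C)\le e^{m+(e-1)J/20-J/3}\le e^{m-J/5}.\tag{9}$$

*Step 2: The cost of a history.* For a function $\varphi\ge0$ of $\mathbf h$, define
$$\operatorname{cost}(\varphi)\doteq\min\Big\{\sum_{\mathcal C}\lambda_{\mathcal C}(e/B)^{\operatorname{codim}\mathcal C}:\ \lambda_{\mathcal C}\ge0,\ \varphi\le\sum_{\mathcal C}\lambda_{\mathcal C}\mathbf 1_{\mathcal C}\Big\},$$
where $\mathcal C$ ranges over subcubes. The cost is monotone and sublinear, and $\operatorname{cost}(1)\le1$. By (9), every query as in Step 1 satisfies
$$\mathbb E\big[\varphi(\mathbf h)\,\mathbf 1\{\text{at least }J/3\text{ bad votes for }i\}\big]\le e^{-J/5}\operatorname{cost}(\varphi).\tag{10}$$

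Reveal the answers one coordinate at a time. For a history $\omega$ of answers, let $\varphi_\omega(\mathbf h)$ be its probability given $\mathbf h$. We keep only histories whose answers are accurate and whose queries satisfy $\|u\|_2\le2r$. We track the total cost $\sum_\omega\operatorname{cost}(\varphi_\omega)$.

Appending the answer $v$ for coordinate $j$ multiplies $\varphi_\omega$ by the conditional probability $p(v\mid\mathbf h)\le1$. If $j$ has one accurate answer, the cost does not increase. If $j=i$, the cost summed over the accurate answers at most doubles.

Now let $j\ne i$ have two accurate answers. By (8), its votes depend on $\mathbf h$ only through the indicators $\mathbf 1\{h_\ell(i)=h_\ell(j)\}$, and each indicator affects one vote. Changing one vote changes by at most one the number of middle-third order statistics that lie in any given interval. It therefore changes $p(v\mid\mathbf h)$ by at most $3/J$.

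Let $\mathcal C$ be a subcube that fixes the coordinates in a set $E$. Let $p_{\mathcal C}$ be the distribution of the answer computed with the true indicators on $E$ and zeros elsewhere. On $\mathcal C$,
$$p(v\mid\mathbf h)\le p_{\mathcal C}(v)+\frac3J\sum_{\ell\notin E}\mathbf 1\{h_\ell(i)=h_\ell(j)\}.$$
Each of the at most $sJ$ indicators cuts out a subcube of $\mathcal C$ of codimension $|E|+1$. Summing over the two accurate answers gives
$$\sum_v\operatorname{cost}\big(\mathbf 1_{\mathcal C}\,p(v\mid\cdot)\big)\le(1+6es/B)(e/B)^{|E|}.$$
By sublinearity, this step multiplies the cost by at most $1+6es/B$.

A query with $\|u\|_2\le2r$ has at most $4/\alpha^2=144B/\sigma^2$ coordinates with two accurate answers. One round therefore multiplies the total cost by at most $2\exp(864es/\sigma^2)\le\exp(2400s/\sigma^2)$.

Finally, sum (10) over the retained histories of the first $t-1$ rounds, omitting those whose next query is admissible for no $\mathbf h$. The probability we set out to bound is at most $\exp(2400Rs/\sigma^2-J/5)$. ∎

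## V. UNIVERSAL EXPANDER-BASED GAME ALGORITHM

We now combine the two approaches. Given $\varepsilon$, take $L$ and $\theta$ from Theorem III.1 applied with $\varepsilon/8$, and set
$$\sigma=\frac{\min\{\theta,\varepsilon/8\}}{16},\qquad\Lambda=3K(1)+4L,\qquad D=4+\frac{2\Lambda}\sigma,$$
$$\zeta=\min\Big\{\frac\sigma{4LD},\frac{\varepsilon\sigma}{10^4}\Big\},\qquad\eta=\frac{\sigma}{2D^2K(\zeta)^2},\qquad T=\Big\lceil\frac1{\eta\sigma}\Big\rceil.$$
These constants depend only on $\varepsilon$. The side blocks are defined by (7). There remain $d_0=d-sJ\ge(1-\varepsilon/2)d$ main blocks, with $M_0=d_0B$ rows. Let $\Gamma$ and $y_0$ be the main rows of $\Pi\Phi$ and $\Pi y$, multiplied by $\sqrt{d/d_0}$.

The second player tests a candidate $z$ against both the main measurements and a coordinatewise estimate $v$ of the signal. The strategy set is
$$\mathcal W\doteq\mathcal P_L^{M_0}\times\big(\mathbb B_2\cap\sqrt B\,\mathbb B_1\big),$$
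and the payoff for $W=(P,Q)$ is
$$\mathcal L(z,W)\doteq P^\top(\Gamma z-y_0)+Q^\top(z-v).$$
As in GAME [1], this player runs projected gradient ascent, and the opponent's responses are averaged. The opponent minimizes $f$ under one aggregated constraint, a device from [17]. As a result, $f(x^*)$ need not be known.

---

**Algorithm 2** REFINE

**Inputs:** $\bar x$, $r$ and $v$. **Output:** a point $\hat z$.

1. Set $W^1=0$.
2. For $t=1,\dots,T$:
   - Let $z^t$ minimize $f$ over $\{z:\mathcal L(z,W^t)+\frac\sigma r\|z-\bar x\|_2^2\le2\sigma r\}$. If this set is empty, let $z^t=\bar x$.
   - Let $W^{t+1}$ be the Euclidean projection of $W^t+\frac\eta r(\Gamma z^t-y_0,\ z^t-v)$ onto $\mathcal W$.
3. Output $\hat z=\frac1T\sum_tz^t$.

---

The constraint set is a Euclidean ball, so each $z^t$ takes one denoiser call. The projection rescales and clips $P$, and soft-thresholds and rescales $Q$. The parameters of both operations are found by sorting.

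The analysis uses two conditions on $\Phi$:

- **(E1)** Every $u\in\mathcal D$ with $\|\mathcal H_B(u)\|_2\le\theta\|u\|_2$ has $\max_{P\in\mathcal P_L^{M_0}}P^\top\Gamma u\ge\frac\varepsilon8\|u\|_2$.
- **(E2)** Every $u\in\mathcal D\cup\{x-x^*\}$ has $\Pi\Phi u\in\|u\|_2(\mathcal K_1\cap\mathcal K_\zeta)$.

Condition (E2) and $d\le2d_0$ imply that, for these $u$, for $\zeta'\in\{1,\zeta\}$, and for any $W=(P,Q)$ with $\|P\|_\infty\le2L/\sqrt{M_0}$,
$$|P^\top\Gamma u+Q^\top u|\le\big(2K(\zeta')\|W\|_2+4L\zeta'\big)\|u\|_2.\tag{11}$$
In particular, the left side is at most $\Lambda\|u\|_2$ when $W\in\mathcal W$.

**Lemma V.1.** *Assume (E1) and (E2). Suppose that*
$$\|\bar x-x^*\|_2\le r,\qquad\|v-x\|_\infty\le\frac{\sigma r}{2\sqrt B},\qquad\|x-x^*\|_2+\|\mu\|_2\le\frac{\sigma r}{2\Lambda}.$$
*Then the output of REFINE satisfies $\hat z-x^*\in\mathcal D$ and $\|\hat z-x^*\|_2\le r/2$.*

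*Proof:* By (11), every $W\in\mathcal W$ satisfies
$$|\mathcal L(x^*,W)|\le\Lambda\|x-x^*\|_2+\sqrt2\|\mu\|_2+\sqrt B\|v-x\|_\infty\le\sigma r.\tag{12}$$
So $x^*$ is feasible in every iteration. It follows that $f(z^t)\le f(x^*)$ and $u^t\doteq z^t-x^*\in\mathcal D$.

We first bound $u^t$. Let $a=\|z^t-\bar x\|_2/r$. The constraint on $z^t$, together with (11) and (12), gives $\sigma a^2\le3\sigma+\Lambda(a+1)$. Hence $a\le3+2\Lambda/\sigma$ and $\|u^t\|_2\le Dr$.

Let $V^t=W^{t+1}-W^t$. The optimality condition for the projection gives, for all $W\in\mathcal W$,
$$\frac{\mathcal L(z^t,W)-\mathcal L(z^t,W^t)}r\le\frac{\|W-W^t\|_2^2-\|W-W^{t+1}\|_2^2}{2\eta}+\frac{\mathcal L(z^t,V^t)}r-\frac{\|V^t\|_2^2}{2\eta}.$$
By (12) and (11) with $\zeta'=\zeta$, the last two terms sum to at most
$$2\sigma+4LD\zeta+2DK(\zeta)\|V^t\|_2-\frac{\|V^t\|_2^2}{2\eta}\le3\sigma+2\eta D^2K(\zeta)^2=4\sigma.$$
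Average over $t$, using $\|W\|_2^2\le2$ and $\mathcal L(z^t,W^t)\le2\sigma r$. This gives $\mathcal L(\hat z,W)\le7\sigma r$. By (12), the vector $u=\hat z-x^*\in\mathcal D$ then satisfies
$$\max_{P\in\mathcal P_L^{M_0}}P^\top\Gamma u+\max_{Q\in\mathbb B_2\cap\sqrt B\mathbb B_1}Q^\top u\le8\sigma r.\tag{13}$$
Both maxima are nonnegative, and the second is at least $\|\mathcal H_B(u)\|_2$.

Suppose that $\|u\|_2>r/2$. Then $\|\mathcal H_B(u)\|_2\le8\sigma r\le\theta\|u\|_2$. By (E1), the first maximum exceeds $\varepsilon r/16\ge8\sigma r$, contradicting (13). ∎

Theorem IV.1 permits $R\doteq\lceil8\log_2N\rceil$ rounds at degree $O(\log N)$. To continue beyond that, we add Gaussian noise after every $R$ rounds, as in the Gaussian mechanism of differential privacy. The noise is large enough to hide the dependence of the iterate on $\Phi$, but it undoes at most half of the progress.

---

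**Algorithm 3** The universal GAME (u-GAME) algorithm

**Inputs:** $y$, $\Phi$, a denoiser for $f$, and parameters $\varepsilon$, $\tau$, $\Delta$. **Output:** an estimate $\hat x$.

1. Set $\bar x=0$ and $r=\tau$.
2. While $r>\Delta$, perform one round:
   - If the number of completed rounds is a positive multiple of $R$, set $\bar x\leftarrow\bar x+N^3r\,g$ with a fresh Gaussian vector $g$, and then $r\leftarrow N^4r$.
   - Set $v=\bar x+\mathrm{ESTIMATE}(\bar x,r)$.
   - Set $\bar x\leftarrow\mathrm{REFINE}(\bar x,r,v)$ and $r\leftarrow r/2$.
3. Output $\hat x=\bar x$.

---

**Theorem V.1.** *For every $\varepsilon\in(0,1)$ there is $C$ with the following property. Let $d\ge C\log N$, $B\ge C$ and $M=dB\le N$. Fix a closed convex function $f$ and a point $x^*$ in its domain such that*
$$w(f,x^*)^2\le(1-\varepsilon)M.$$
*Fix a signal $x$, a noise vector $\mu$, and numbers $\tau\ge\|x^*\|_2$ and $\Delta\in(0,\tau]$ such that*
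$$\Delta\ge C\big(\|x-x^*\|_2+\|\mu\|_2\big).$$
*Draw $\Phi$ as in Definition II.1, let $y=\Phi x+\mu$, and put $n=1+\log_2(\tau/\Delta)$. Then with probability at least $1-n/N^2$, the output of u-GAME satisfies*
$$\|\hat x-x^*\|_2\le\Delta.$$
*The algorithm uses $O_\varepsilon(n)$ denoiser calls and $O_\varepsilon(nNd)$ other operations.*

*Proof:* Call each run of $R$ rounds an *epoch*. The radii are deterministic. Since $N^42^{-R}\le2^{-R/2}$, the radius after $t$ rounds is at most $\tau2^{-t/2}$. There are thus at most $2n$ rounds and at most $n$ epochs. Each round takes $T$ denoiser calls and $O_\varepsilon(Nd)$ operations, which proves the cost bounds.

*One epoch with an independent start.* Suppose that an epoch starts from a point $\bar x_0$ independent of $\Phi$, with $\|\bar x_0-x^*\|_2\le r$. Condition on $\bar x_0$.

Since $M_0\ge(1-\varepsilon/2)M$, we have $w(f,x^*)\le(1-\varepsilon/4)\sqrt{M_0}$. Apply Theorem III.1 to the main blocks and the set $\{u\in\mathcal D\cap\mathbb S:\|\mathcal H_B(u)\|_2\le\theta\}$. This gives (E1). Lemma III.2, applied to $\mathcal D\cap\mathbb S$ and to singletons, gives (E2) and the same inclusion for $u=\bar x_0-x^*$. These events fail with total probability $e^{-\Omega_\varepsilon(M)}$.

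REFINE sees the side blocks only through the answers of ESTIMATE, so Theorem IV.1 applies. As $J\ge\varepsilon d/(4s)$ and $M\ge d\ge C\log N$, all these failure probabilities sum to at most $N^{-3}$ for large $C$.

Outside these failures, we show by induction that $\|\bar x-x^*\|_2\le r$ throughout the epoch. At the start of a round, $\bar x-x^*$ either equals $\bar x_0-x^*$ or lies in $\mathcal D$. Also $r>\Delta$, so $\|x-x^*\|_2+\|\mu\|_2\le\sigma r/(2\Lambda)\le r$ for large $C$. Hence $\|x-\bar x\|_2\le2r$. The set $\mathcal K_\zeta$ is convex and symmetric and contains $\mathbb B_2$, so
$$\Pi(y-\Phi\bar x)=\Pi\Phi(x^*-\bar x)+\Pi\Phi(x-x^*)+\Pi\mu\in2r\mathcal K_\zeta.$$
The query is therefore admissible, and Theorem IV.1 gives $\|v-x\|_\infty\le\sigma r/(2\sqrt B)$. Lemma V.1 completes the induction.

*All epochs.* The first epoch starts from zero, so it is covered by the argument above. Suppose that an epoch ends with $\|\bar x-x^*\|_2\le r$. Conditionally on $\Phi$ and the entire past, the next starting point $\bar x+N^3rg$ is within total variation distance $N^{-3}$ of $x^*+N^3rg$. The latter point is independent of $\Phi$. It lies within $N^4r$ of $x^*$ except with probability $N^{-3}$, since $N\ge M$ is large.

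Hence the probability that a given epoch is the first to fail is at most $3N^{-3}\le N^{-2}$. If no epoch fails, the final error is at most the final radius, which is at most $\Delta$. ∎

For example, if $x=x^*$ and $\mu=0$, the error is at most $2^{-N}\tau$ with probability at least $1-2/N$. Taking $d=\lceil C\log N\rceil$ and the least permitted $B$ gives $M\le w(f,x^*)^2/(1-\varepsilon)+O_\varepsilon(\log N)$. Known width estimates now yield the following.

**Corollary V.1.** *Let $d=\lceil C\log N\rceil$, and let $B,M,\mu,\tau,\Delta,n$ be as in Theorem V.1. In each case below, u-GAME returns $\hat x$ with $\|\hat x-x\|_2\le2\Delta$ with probability at least $1-n/N^2$.*

1. *$\Psi$ is any orthonormal basis, $x^*=\Psi\mathcal H_k(\Psi^\top x)$, and $(1-\varepsilon)M\ge2k\ln(eN/k)$. If $\Psi$ and $\Psi^\top$ can be applied in time $t_\Psi$, the running time is $O_\varepsilon\big((N\log N+t_\Psi)\,n\big)$.*
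2. *$x$ is any $n_1\times n_2$ matrix with $N=n_1n_2$, $x^*$ is its best rank-$k$ approximation with $k\le\min(n_1,n_2)$, and $(1-\varepsilon)M\ge3k(n_1+n_2-k)$. The denoiser calls amount to $O_\varepsilon(n)$ singular value decompositions.*

*Proof:* Take $f(z)=\|\Psi^\top z\|_1$ in the first case and the nuclear norm in the second. Gaussian width is invariant under rotations, and the stated quantities bound $w(f,x^*)^2$ by [2, Propositions 3.10 and 3.11]. The denoiser soft-thresholds the coefficients or the singular values, at a level found by sorting. ∎

In the first case, using the exact width in place of its upper bound gives the Donoho–Tanner curve [3], [4] in every orthonormal basis.

**Remark V.1.** *Neither parameter can be improved in general. If $f$ is the distance to an $m$-dimensional subspace containing $x^*$, then $w(f,x^*)^2\le m$, while fewer than $m$ linear measurements cannot determine a point of that subspace. So the leading constant in $M$ is optimal.*

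*For the degree, a binary matrix with $d$ ones per column maps the binary signals of weight $k$ to at most $\binom{M+kd}{kd}$ vectors. Recovering each such signal with probability $1/2$ requires this number to be at least $\frac12\binom Nk$. Hence*
$$kd\,\ln\Big(e+\frac{eM}{kd}\Big)\ge k\ln\frac Nk-\ln2.$$
*When $k\le N^{0.99}$ and $M=O(k\log(N/k))$, this forces $d=\Omega(\log N)$.*

## VI. CONCLUSIONS

We showed that a random binary expander of logarithmic degree attains the Gaussian recovery threshold for every convex regularizer, with a linearly convergent decoder. For a fixed signal, the restriction of e-CS to the canonical basis can therefore be removed by changing only the decoder.

The result is theoretical, and we report no experiments. Our constants are large and grow exponentially in a power of $1/\varepsilon$. The noise must be independent of the matrix, and the decoder needs an upper bound on the noise and the approximation error. It remains open whether the dependence on $\varepsilon$ can be made polynomial, and whether degree $O(\log(eN/M))$ suffices when $M$ is close to $N$.
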